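# JACOBI'S CONDITION AND RADII OF LOCAL OPTIMALITY FOR INFINITE-HORIZON CALCULUS OF VARIATIONS PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study local optimality, in tubes of moving radius, for nonconcave infinite-horizon variational problems. Under the strengthened Legendre condition, the Euler–Lagrange equation and the Jacobi condition are necessary and sufficient for local weak overtaking optimality. The same holds for local strong optimality when the Weierstrass condition is satisfied near the curve. No transversality condition is needed. The proof uses a transfer principle from finite horizons which is valid for continuous Lagrangians. For uniformly regular problems with discount rate $\delta>0$ and bounded $\alpha$-Hölder second derivatives, we compute a radius from the uniform growth rate $\lambda$ of the Jacobi fields vanishing at $0$. Its order is the best that this rate can guarantee. It is constant when $\lambda>\delta/(2+\alpha)$, whereas coercivity of the second variation requires a rate above $\delta/2$.

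**AMS Subject Classification.** 49K05, 49K15, 91B62.

## INTRODUCTION

The object of this paper is the problem

$$\text{Maximize } J(x):=\int_0^{+\infty}L(t,x(t),\dot x(t))\,dt,\qquad x(0)=\eta,$$

where $L$ need not be concave and the integral may diverge. A curve $\hat x$ is compared with the curves of a strong tube $|x(t)-\hat x(t)|<r(t)$, or of a weak tube $|x(t)-\hat x(t)|+|\dot x(t)-\dot{\hat x}(t)|<r(t)$.

Blot and Hayek ([4], Th. 5) gave conditions under which an extremal satisfying the strengthened Legendre condition is overtaking optimal in some tube. Besides hypotheses on the Hamiltonian and its flow, they require a transversality condition at infinity and a Jacobi condition which starts before the initial time. They observe that the latter is not guaranteed by the necessary Jacobi condition. Their proof gives no estimate of $r$.

We remove these extra hypotheses, so that the sufficient conditions coincide with the necessary ones. For uniformly regular discounted problems we also compute a radius.

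The paper is organized as follows. Sections 1 and 2 fix the notation, Section 3 reviews earlier work, and Section 4 lists the assumptions.

In Section 5, we prove for continuous Lagrangians that a uniform form of strict local optimality holds on $\mathbb R_+$ if and only if it holds on every finite horizon (Theorem 1). For control systems of Filippov type, strictness alone is enough (Theorem 2). In Section 6, we close the gap between the necessary and the sufficient conditions under the strengthened Legendre condition (Theorem 3). In Section 7, we obtain an explicit radius for uniformly regular discounted problems (Theorem 4). We show that it is sharp over the Lagrangians having the same second-order data along $\hat x$, and we characterize the data which guarantee a constant radius (Theorem 5).

The Appendix contains two auxiliary results.

## 1. FRAMEWORK AND OPTIMALITY CRITERIA

Let $\mathcal O$ be a relatively open subset of $\mathbb R_+\times\mathbb R^n\times\mathbb R^n$ whose sections $\mathcal O(t,x):=\{v:(t,x,v)\in\mathcal O\}$ are convex, and let $L\in C^0(\mathcal O,\mathbb R)$. A *path* is a continuous, piecewise $C^1$ function $x:\mathbb R_+\to\mathbb R^n$ with $x(0)=\eta$ and $(t,x(t),\dot x(t\pm))\in\mathcal O$. We fix a path $\hat x$ of class $C^1$. For a path $x$, we write $h:=x-\hat x$ and define the *loss*

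$$\Delta_T(x):=\int_0^T\big[L(t,\hat x,\dot{\hat x})-L(t,x,\dot x)\big]\,dt .$$

A *radius* is a function $r\in C^0(\mathbb R_+,(0,+\infty))$. The *strong tube* of radius $r$ consists of the paths with $|h|<r$. The *weak tube* consists of those with $|h|+|\dot h|<r$.

**Definitions 1.** In a given tube, $\hat x$ is called:

- *(III)-optimal*, or overtaking optimal, when $\liminf_{T\to+\infty}\Delta_T(x)\ge0$ for every $x$ in the tube;
- *strictly (III)-optimal*, when this inequality is strict for $x\neq\hat x$;
- *(V)-optimal*, when $\Delta_T(x)\ge 0$ for every $x$ in the tube and every $T$ such that $x(T)=\hat x(T)$.

The numbering is that of [4], where three other notions appear. Notion (IV) is (III) with an upper limit. Notion (II) is (III) together with the convergence of $J(\hat x)$. Notion (I) requires that $J(\hat x)$ converge and that $J(x)\le J(\hat x)$ whenever $J(x)$ converges.

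Thus (III) implies (IV), and it implies (I) and (II) when $J(\hat x)$ converges. Each notion implies (V), as one sees by replacing $x$ with $\hat x$ after $T$. We therefore prove sufficiency for (III) and necessity for (V).

Only $C^1$ paths are admitted in [4]. This does not affect the necessity statements. Indeed, a corner at $\tau$ with velocities $v_\pm$ is removed by adding $(v_+-v_-)(\sigma-|t-\tau|)_+^2/(4\sigma)$. For small $\sigma$ the new curve is, by convexity, a path of the same tube, and the change in the loss tends to $0$ with $\sigma$.

The letters $c$ and $C$ denote positive constants which may change from line to line.

## 2. OBJECTS ATTACHED TO AN EXTREMAL

We shall use the following smoothness condition.

**(S)** The derivatives of $L$ of orders one and two with respect to $(x,v)$ exist and are continuous on $\mathcal O$.

A hat on $L$ indicates evaluation at $(t,\hat x(t),\dot{\hat x}(t))$, and $D^2$ is the Hessian in $(x,v)$. We set $p:=\hat L_v$. The path $\hat x$ is an *extremal* when $\dot p=\hat L_x$. The excess function is

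$$\mathcal E(t,x,v,v'):=L(t,x,v')-L(t,x,v)-L_v(t,x,v)\cdot(v'-v).$$

We put

$$F(t,h,v):=\hat L+\hat L_x\cdot h+p\cdot v-L(t,\hat x+h,\dot{\hat x}+v).$$

Along an extremal we have

$$\Delta_T(x)=\int_0^TF(t,h,\dot h)\,dt-p(T)\cdot h(T).\tag{1}$$

Let $R:=-\hat L_{vv}$, $N:=-\hat L_{vx}$ and $P:=-\hat L_{xx}$. The Hessian form of $F(t,\cdot,\cdot)$ at the origin and the second variation are

$$\omega_t(h,v):=Rv\cdot v+2Nh\cdot v+Ph\cdot h,\qquad Q_T(h):=\int_0^T\omega_t(h,\dot h)\,dt.$$

When $R$ is positive definite, the Jacobi equation is the system

$$\dot\phi=R^{-1}(\psi-N\phi),\qquad \dot\psi=N^{\top}\dot\phi+P\phi .\tag{2}$$

We denote by $\mathcal J$ the space of Jacobi fields $\phi$ with $\phi(0)=0$. We denote by $(\Phi,\Psi)$ the matrix solution with $\Phi(0)=0$, $\Psi(0)=I$.

We recall the classical transformation of the second variation ([9], Chap. 2). Let $(Y,Z)$ be a matrix solution of (2) such that $Y=0$ at some time. Then $Y^\top Z$ is symmetric. Where $Y$ is invertible, set

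$$W:=ZY^{-1},\qquad A:=\dot YY^{-1}=R^{-1}(W-N).$$

Then $W$ is symmetric and $\dot W=P-A^\top RA$. Consequently

$$\omega_t(h,\dot h)=R(\dot h-Ah)\cdot(\dot h-Ah)+\frac d{dt}(Wh\cdot h).\tag{3}$$

From now on $W$ and $A$ are the matrices associated with $(\Phi,\Psi)$. They are $O(1/t)$ near $0$. Hence, if $\Phi$ is invertible on $(0,T]$ and $h$ is piecewise $C^1$ with $h(0)=0$,

$$Q_T(h)=\int_0^TR(\dot h-Ah)\cdot(\dot h-Ah)\,dt+W(T)h(T)\cdot h(T).\tag{4}$$

## 3. A SHORT REVIEW OF SUFFICIENT CONDITIONS

On a finite horizon, sufficiency without concavity is obtained from extremal fields [12] or from Riccati inequalities [18]. Osgood [13] showed that the classical conditions give more than strict optimality. A nearby curve which leaves a prescribed smaller neighbourhood loses at least a fixed amount.

On an infinite horizon, the usual theorems combine a concavity hypothesis with a condition at infinity. We refer to Seierstad and Sydsaeter [16], Cartigny and Michel [6], Belyakov [2] and Tauchnitz [17]. Pickenhain and Lykina [14] work in weighted spaces. Casas and Kunisch [7] give second-order conditions for discounted parabolic problems. For mechanical Lagrangians on a compact manifold with discount rate $\delta$, Agrachev [1] builds an optimal synthesis from a strict curvature bound. That bound produces a hyperbolic splitting at the rate $\delta/2$.

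For tubes of moving radius, the Euler–Lagrange, Legendre and Jacobi conditions are necessary [3, 5]. The closest sufficiency result that we know is Theorem 5 of [4], which we compare with ours after Theorem 3. Theorem 6 of [4] concerns a constant radius. It is restricted to $L=e^{-\delta t}\ell(x,v)$ and to extremals for which $e^{\delta t}\dot{\hat x}(t)$ converges.

## 4. LIST OF ASSUMPTIONS

Under (S), we consider the following conditions, labelled as in [4].

- **(A)** $\hat x$ is an extremal.
- **(B)** There is a radius $s$ such that $\mathcal E(t,x,v,v')\le0$ whenever $v,v'\in\mathcal O(t,x)$ and $|x-\hat x(t)|+|v-\dot{\hat x}(t)|<s(t)$.
- **(C)** $R(t)$ is positive definite for every $t\geq 0$.
- **(D)** $\Phi(t)$ is invertible for every $t>0$; that is, no point is conjugate to $0$.

The next two conditions are required in [4]. They serve here only for comparison.

- **(D′)** $\hat x$ extends as an extremal to some $[t_0,+\infty)$, $t_0<0$, and no point of $[t_0,0)$ is conjugate to a point of $(0,+\infty)$.
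- **(E)** $p(t)\to0$ as $t\to+\infty$.

The last three conditions are used only in Section 7.

- **(Bᵘ)** Condition (B) holds with a constant $s$.
- **(G$_\lambda$)** Condition (D) holds, and there is $C$ such that $|\phi(s)|\le Ce^{-\lambda(t-s)}|\phi(t)|$ for all $\phi\in\mathcal J$ and $1\le s\le t$. Here $\lambda\in\mathbb R$.
- **(H)** Condition (S) holds, $L=e^{-\delta t}\ell(t,x,v)$ with $\delta>0$, and $\ell_v$ is bounded along $\hat x$. For some $\rho_0>0$, the set
$$\mathcal T:=\{(t,x,v):|x-\hat x(t)|+|v-\dot{\hat x}(t)|<\rho_0\}$$
is contained in $\mathcal O$. On $\mathcal T$ we have $\ell_{vv}\le-\nu_0I$ with $\nu_0>0$, and $D^2\ell$ is bounded and $\alpha$-Hölder in $(x,v)$, uniformly in $t$, with $0<\alpha\le1$.

For instance, (H) holds with $\alpha=1$ when $\ell=\ell(x,v)$ is $C^3$ on an open set $\Omega$, $\mathcal O=\mathbb R_+\times\Omega$, and $(\hat x,\dot{\hat x})$ stays in a compact subset of $\Omega$ on which $\ell_{vv}$ is negative definite.

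## 5. SUFFICIENT CONDITIONS VIA FINITE HORIZONS

No differentiability is assumed in this section. The finite-horizon neighbourhoods may shrink to a point as the horizon grows. We deal with this by testing each competitor on a horizon determined by its own size.

**Lemma 1.** *Consider a family of pairs $(d,\Delta)$, where $d\in C^0(\mathbb R_+,\mathbb R_+)$ and $T\mapsto\Delta_T$ is a real function. Suppose that, for each integer $k\ge1$, the following hold with constants common to the whole family.*

*(a) For each $\theta>0$ there is $\sigma>0$ such that $d\le\sigma$ on $[k,k+1]$ implies $\Delta_T-\Delta_k\ge-\theta$ for all $T\in[k,k+1]$.*

*(b) There is $\varepsilon_k>0$ such that, for each $a>0$, there is $\gamma>0$ for which $a\le\max_{[0,k]}d\le\varepsilon_k$ and $d(k)\le\gamma$ imply $\Delta_k\ge\gamma$.*

*Then there is a radius $r$ such that, for every $a>0$,*

$$\inf\Big\{\liminf_{T\to+\infty}\Delta_T:\ d<r,\ \sup d\ge a\Big\}>0 .$$

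*Proof.* We may suppose that $\varepsilon_k$ decreases strictly to $0$. Let $\gamma_k$ be given by (b) for $a=\varepsilon_{k+1}$. We may suppose that $\gamma_k$ decreases. Let $\sigma_k$ be given by (a) for $\theta=2^{-k-1}\gamma_k$. Choose a nonincreasing radius with

$$r(0)\le\varepsilon_1,\qquad r(k)\le\min\{\varepsilon_{k+1},\gamma_k,\sigma_k\}\quad(k\ge1).$$

Let $d<r$ and $m:=\sup d>0$. There is a unique $k\ge1$ with $\varepsilon_{k+1}<m\le\varepsilon_k$. Since $d<\varepsilon_{k+1}$ on $[k,+\infty)$, we have $\max_{[0,k]}d=m$. By (b), $\Delta_k\ge\gamma_k$. By (a), for every $T\ge k$,

$$\Delta_T\ge\gamma_k-\sum_{j\ge k}2^{-j-1}\gamma_j\ge\gamma_k/2 .$$

When $m\ge a$, only finitely many values of $k$ can occur. □

**Definitions 2.** The path $\hat x$ has the *Osgood property on $[0,T]$* when there is $\varepsilon>0$ such that, for every $a>0$,

$$\inf\{\Delta_T(x):\ h(T)=0,\ a\le\max\nolimits_{[0,T]}|h|\le\varepsilon\}>0 .$$

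It has the *Osgood property on $\mathbb R_+$* when there is a radius $r$ such that, for every $a>0$,

$$\inf\Big\{\liminf_{T\to+\infty}\Delta_T(x):\ |h|<r,\ \sup|h|\ge a\Big\}>0 .$$

**Theorem 1.** *Let $L$ be continuous. The path $\hat x$ has the Osgood property on $\mathbb R_+$ if and only if it has it on every $[0,T]$. In that case $\hat x$ is strictly (III)-optimal in a strong tube.*

*Proof.* For the "only if" part, take $\varepsilon<\min_{[0,T]}r$ and replace $x$ with $\hat x$ after $T$.

For the converse, we apply Lemma 1 to the pairs $(|h|,\Delta(x))$. Fix $k$. Call *ramps* the curves $\hat x(t)+(t-s)z$ and $\hat x(t)+(s+1-t)z$ on $[s,s+1]$, where $0\le s\le k+1$. For small $|z|$ they are admissible. Their losses tend to $0$ with $z$, uniformly in $s$.

Suppose that $|h|\le\sigma$ on $[k,k+1]$, and let $T\in[k,k+1]$. Let $y$ be the path equal to $x$ on $[k,T]$, to ramps on $[k-1,k]$ and $[T,T+1]$, and to $\hat x$ elsewhere. For small $\sigma$, the Osgood property on $[0,k+2]$ gives $\Delta_{k+2}(y)\ge0$. So $\Delta_T(x)-\Delta_k(x)$ is at least minus the loss of the two ramps. This proves (a).

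Let $\varepsilon_k$ be given by the Osgood property on $[0,k+1]$. Let $c>0$ be a lower bound of the corresponding infimum for $a$. Choose $\gamma\le c/2$ so that ramps with $|z|\le\gamma$ are admissible and have loss at most $c/2$.

If $a\le\max_{[0,k]}|h|\le\varepsilon_k$ and $|h(k)|\le\gamma$, continue $x|_{[0,k]}$ by a ramp and then by $\hat x$. The maximal deviation is unchanged, so $\Delta_k(x)\ge c-c/2\ge\gamma$. This proves (b). □

Lemma 1 also applies to control systems, where ramps need not exist. Let $U\subset\mathbb R^m$ be compact and let $\Gamma\subset\mathbb R_+\times\mathbb R^n\times U$ be closed. Let $f:\Gamma\to\mathbb R^n$ and $g:\Gamma\to\mathbb R$ be continuous.

A *process* is a pair $(x,u)$, with $x$ locally absolutely continuous and $u$ measurable, such that $(t,x,u)\in\Gamma$ and $\dot x=f(t,x,u)$ almost everywhere. Its payoff is $\int g(t,x,u)\,dt$. Losses are measured from a fixed process $(\hat x,\hat u)$ on $\mathbb R_+$. The system is *of Filippov type* when all the sets

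$$\{(f(t,x,u),z):\ (t,x,u)\in\Gamma,\ z\le g(t,x,u)\}$$

are convex. We then have Filippov's compactness theorem ([8], Chap. 9):

> On a compact interval, a sequence of processes with uniformly bounded states has a subsequence whose states converge uniformly to the state of a process. The payoff of this process is at least the upper limit of the payoffs along the subsequence.

**Theorem 2.** *For a system of Filippov type, the following are equivalent.*

*(i) For every $T$ there is $\varepsilon>0$ such that every process on $[0,T]$ with $h(0)=h(T)=0$ and $|h|\le\varepsilon$ satisfies $\Delta_T\ge0$, strictly if $h\not\equiv0$.*

*(ii) There is a radius $r$ such that every process on $\mathbb R_+$ with $h(0)=0$ and $|h|<r$ satisfies $\liminf_{T\to+\infty}\Delta_T\ge0$, strictly if $h\not\equiv0$.*

*Proof.* Continuation by $(\hat x,\hat u)$ shows that (ii) implies (i). Assume (i). It settles the case $h\equiv0$, so it is enough to check the hypotheses of Lemma 1.

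If (a) fails, there are processes with $h_j\to0$ uniformly on $[k,k+1]$, and times $T_j\to T$, whose losses on $[k,T_j]$ are less than $-\theta$. Since $g$ is locally bounded, $T>k$ and the losses on $[k,T]$ have upper limit at most $-\theta$. Compactness gives a process on $[k,T]$ with state $\hat x$ and negative loss. Preceded by $(\hat x,\hat u)$, it contradicts (i).

Let $\varepsilon_k$ be given by (i) for $T=k$. If (b) fails, there are $a>0$ and processes with $a\le\max_{[0,k]}|h_j|\le\varepsilon_k$, $|h_j(k)|\le1/j$ and $\Delta_k<1/j$. A limit process has $h(0)=h(k)=0$, $a\le\max|h|\le\varepsilon_k$ and $\Delta_k\le0$. This again contradicts (i). □

Theorem 2 allows state constraints and requires no controllability. The following example shows that the hypotheses of both theorems matter. It uses the truncation of a ground state, which is familiar from the theory of critical Schrödinger operators [15].

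**Example 1.** Let $x=(y,z)\in\mathbb R^2$, $\hat x=0$ and

$$L=-\dot y^2+\frac{2y^2}{\cosh^2t}+y^2z^2-\frac{\dot z^2}{1+\dot z^2}.$$

The Jacobi field $\tanh t$ of the $y$-component is positive for $t>0$. Hence $\int_0^T(\dot y^2-2y^2/\cosh^2t)\,dt\ge c_T\int_0^Ty^2dt$ when $y(0)=y(T)=0$, with $c_T>0$. So $\hat x$ is a strict local strong solution of every finite-horizon problem with fixed ends.

Given a radius $r$, take $0<2a<\min_{[0,1]}r$, $0<\sigma\le1/3$ and $T\ge1$. Set

$$z(t)=a\min\{1,\ t/\sigma,\ (1-t)_+/\sigma\},\qquad y(t)=s\min\{1,(2-t/T)_+\}\tanh t .$$

By (4),

$$\Delta_{2T}\le s^2\Big(\frac1T-a^2\int_{1/3}^{2/3}\tanh^2t\,dt\Big)+2\sigma .$$

Choose $T$ large, then $s>0$ small, then $\sigma$ small. This gives a path of the strong tube with negative loss. So strictness cannot replace the Osgood property in Theorem 1.

Now delete the last term of $L$, restrict the velocities to the unit ball, and take $\sigma=1/3$ with $a$ small. The same computation shows that Theorem 2 becomes false if strictness is omitted from (i) and (ii).

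## 6. SUFFICIENT CONDITIONS VIA THE JACOBI EQUATION

For $0<\rho\le1$ we set $\Theta(\xi):=|\xi|\min\{|\xi|,\rho\}$. On an interval of length $l$ we have $\int|\xi|\le(l\int\Theta(\xi))^{1/2}+\rho^{-1}\int\Theta(\xi)$. Therefore

$$\min\Big\{1,\int|\xi|\Big\}^2\le\big(l^{1/2}+\rho^{-1}\big)^2\int\Theta(\xi).\tag{5}$$

The next lemma takes the place of an extremal field. Its first step is a classical estimate of the excess function (cf. [12]).

**Lemma 2.** *Under (S), fix $t\ge0$, $\nu>0$ and $0<\rho\le1$. Suppose that, for all $|h|\le\rho$ and $|b|\le2\rho$, $F(t,h,b)$ is defined, $F_{vv}(t,h,b)\ge\nu I$, and $\mathcal E(t,\hat x+h,\dot{\hat x}+b,\cdot)\le0$.*

*Let $z:=|(h,b)|\le\rho$. Let $\mu\le\nu/4$ be an upper bound of $\|D^2F(t,sh,sb)-D^2F(t,0,0)\|$ for $0\le s\le1$. Then, whenever $F(t,h,v)$ is defined, we have with $\xi:=v-b$*

$$F(t,h,v)\ge\tfrac12\big[\omega_t(h,v)-R\xi\cdot\xi\big]+\tfrac\nu4\Theta(\xi)-\mu z^2.\tag{6}$$

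*Proof.* We omit $(t,h)$ and set $E(b,v):=F(v)-F(b)-F_v(b)\cdot(v-b)$. If $|\xi|\le\rho$, Taylor's formula gives $E(b,v)\ge\nu|\xi|^2/2$. If $|\xi|>\rho$, put $b':=b+\rho\xi/|\xi|$. Then

$$E(b,v)=E(b',v)+E(b,b')+\big(F_v(b')-F_v(b)\big)\cdot(v-b')\ge\tfrac\nu2\rho^2+\nu\rho(|\xi|-\rho).$$

In both cases $E(b,v)\ge\frac\nu2\Theta(\xi)$.

Taylor's formula at the origin gives $F(b)\ge\frac12\omega_t(h,b)-\frac12\mu z^2$ and $|F_v(b)-Rb-Nh|\le\mu z$. Moreover

$$\tfrac12\omega_t(h,b)+(Rb+Nh)\cdot\xi=\tfrac12\big[\omega_t(h,v)-R\xi\cdot\xi\big].$$

Finally, $\mu z|\xi|\le\frac\nu4\Theta(\xi)+\frac14\mu z^2$. For $|\xi|\le\rho$ this follows from Young's inequality, and for $|\xi|>\rho$ from $\mu z\le\nu\rho/4$. Inserting these relations in $F(v)=F(b)+F_v(b)\cdot\xi+E(b,v)$ gives (6). □

**Theorem 3.** *Under (S) and (C), the following are equivalent.*

*(i) Conditions (A) and (D) hold.*

*(ii) $\hat x$ is strictly (III)-optimal in some weak tube.*

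*(iii) $\hat x$ is (V)-optimal in some weak tube.*

*If (B) also holds, "weak" may be replaced by "strong" in (ii) and (iii).*

*Proof.* We know that (ii) implies (iii). The passage from (iii) to (i) is the known part [3, 5], and we recall the argument. The first variation gives (A). The second gives $Q_T(h)\ge0$ when $h(0)=h(T)=0$. Suppose that $\phi\in\mathcal J$ vanishes at $\tau>0$. Continued by zero, it gives $Q_{\tau+1}$ its minimal value $0$. So it solves (2) on $[0,\tau+1]$, and by uniqueness it is zero. This is (D).

Assume now (A), (B), (C), (D), and fix $T$. By compactness, the standing hypotheses of Lemma 2 hold on $[0,T]$ with constant $\rho$ and $\nu$. Let $\tilde A$ be given by Proposition A1.

Consider a path with $h(T)=0$ and with $m:=\max_{[0,T]}|h|\le1$ small. We apply Lemma 2 with $b=\tilde Ah$ and $v=\dot h$. Here $z\le Cm$, and we may take $\mu=\mu(m)$ tending to $0$ with $m$. By Proposition A1, the bracket in (6) has integral zero. So (1) gives

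$$\Delta_T(x)\ge\frac\nu4\int_0^T\Theta(\xi)\,dt-C\mu(m)m^2 .$$

Since $\dot h=\tilde Ah+\xi$ and $h(0)=0$, Gronwall's inequality gives $m\le C\min\{1,\int_0^T|\xi|\}$. By (5), $\Delta_T(x)\ge cm^2$ for small $m$. Thus $\hat x$ has the Osgood property on every $[0,T]$. By Theorem 1, it is strictly (III)-optimal in a strong tube.

Finally, assume only (A), (C), (D). Choose a radius $s$ such that

$$\mathcal O':=\{(t,x,v):|x-\hat x(t)|+|v-\dot{\hat x}(t)|<s(t)\}$$

is contained in $\mathcal O$ and $L_{vv}$ is negative definite on it. The restriction of $L$ to $\mathcal O'$ satisfies (B), so the preceding argument provides a radius $r$ for this restriction. Then (ii) holds with the radius $\min\{r,s\}$. □

**Remark 1.** Theorem 5 of [4] assumes (A), (C), (D′), (E), a finite $C^2$ Hamiltonian $H$, and an openness condition on its flow. It is contained in Theorem 3, for two reasons.

First, (D′) implies (D). Indeed, a matrix solution with $Y(t_1)=0$, $Z(t_1)=I$, where $t_1<0$ is close to $0$, has $Y$ invertible on $\mathbb R_+$. So (3) shows that $Q_T(h)>0$ for $h\not\equiv0$ with $h(0)=h(T)=0$.

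Second, if $H(t,x,\cdot)$ is finite and differentiable on $\mathbb R^n$, then (B) holds. Indeed, each $v\in\mathcal O(t,x)$ is a gradient of $H(t,x,\cdot)$, and the corresponding maximizing sequences converge to $v$. So $L(t,x,\cdot)$ has a supporting hyperplane at $v$.

Example 2 below satisfies (A)–(D) but not (D′).

## 7. SUFFICIENT CONDITIONS WITH AN EXPLICIT RADIUS

Throughout this section we assume (H) and (A), and we set $q:=2+\alpha$. We define

$$r_\lambda(t):=\begin{cases}1&\text{if }\lambda>\delta/q,\\ (1+t)^{-1/\alpha}&\text{if }\lambda=\delta/q,\\ e^{-(\delta-q\lambda)t/\alpha}&\text{if }\lambda<\delta/q.\end{cases}\tag{7}$$

When $\lambda\le\delta/q$, we put $\beta:=(\delta-2\lambda)/\alpha>0$. We also put $w(t):=1+t$ if $\lambda=\delta/q$, and $w(t):=1$ otherwise. Then

$$a(t):=e^{-\lambda t}r_\lambda(t)=w(t)^{-1/\alpha}e^{-\beta t}.\tag{8}$$

The first lemma is a version of Green's bound for Riccati solutions [11].

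**Lemma 3.** *Under (H), (A) and (D), we have $\|W(t)\|\le Ce^{-\delta t}$ and $\|A(t)\|\le C$ for $t\ge1$. In particular, (G$_\lambda$) holds for some $\lambda$.*

*Proof.* The coefficients of $\omega_t$ are $O(e^{-\delta t})$. Let $T\ge1$ and $z\in\mathbb R^n$. Formula (4) with $h=(t-T+1)_+z$ gives $W(T)z\cdot z\le Ce^{-\delta T}|z|^2$. Integrating (3) on $[T,T+1]$ with $h=(T+1-t)z$ gives $-W(T)z\cdot z\le Ce^{-\delta T}|z|^2$.

Since $\|R^{-1}\|\le e^{\delta t}/\nu_0$, the matrix $A=R^{-1}(W-N)$ is bounded on $[1,+\infty)$. The elements of $\mathcal J$ satisfy $\dot\phi=A\phi$, so we may take $\lambda=-\sup_{t\ge1}\|A(t)\|$. □

**Theorem 4.** *Under (H), (A) and (G$_\lambda$), there is $\varepsilon>0$ such that every path in the weak tube of radius $\varepsilon r_\lambda$ satisfies*

$$\liminf_{T\to+\infty}\Delta_T(x)\ge\int_0^{+\infty}e^{-\delta t}|x(t)-\hat x(t)|^{q}\,dt.\tag{9}$$

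*In particular, $\hat x$ is strictly (III)-optimal in this tube. If (Bᵘ) also holds, the same is true of the strong tube of radius $\varepsilon r_\lambda$.*

*Proof.* The restriction of $L$ to $\mathcal T$ satisfies (Bᵘ), so it suffices to treat the strong case. The standing hypotheses of Lemma 2 then hold for all $t$, with a constant $\rho$ and with $\nu=\nu_0e^{-\delta t}$. Let $|h|<\varepsilon r_\lambda$ with $\varepsilon\le1$. The constants below are independent of $h$, $\varepsilon$, $k$ and $T$.

*Step 1: decomposition.* For each integer $k\ge0$, define on $[k,k+1]$

$$\phi_k(t):=\Phi(t)\Phi(k+1)^{-1}h(k+1),\qquad g_k:=h-\phi_k,\qquad m_k:=\max_{[k,k+1]}|h|.$$

Let $\tilde A$ be given by Proposition A1 for the interval $[0,1]$. Put

$$b:=\dot\phi_0+\tilde Ag_0\ \text{ on }[0,1),\qquad b:=Ah\ \text{ on }[1,+\infty),\qquad\xi:=\dot h-b .$$

Then $g_k(k+1)=0$. Moreover $\dot g_0=\tilde Ag_0+\xi$, and $\dot g_k=Ag_k+\xi$ for $k\ge1$.

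Since $\phi_0$ is a Jacobi field and $g_0(0)=g_0(1)=0$, we have $Q_1(h)=Q_1(g_0)+Q_1(\phi_0)$. We use Proposition A1 for $g_0$, formula (4) for $\phi_0$, and (3) on $[1,T]$. This gives

$$Q_T(h)=\int_0^TR\xi\cdot\xi\,dt+W(T)h(T)\cdot h(T)\qquad(T\ge1).\tag{10}$$

*Step 2: a lower bound for the loss.* By Lemma 3, $|(h,b)|\le Cm_k\le C\varepsilon$ on $[k,k+1)$. For small $\varepsilon$, Lemma 2 applies there with $\mu=Ce^{-\delta t}m_k^\alpha$. From (1), (6) and (10),

$$\Delta_T(x)\ge\frac{\nu_0}4\int_0^Te^{-\delta t}\Theta(\xi)\,dt-C\sum_{k\ge0}e^{-\delta k}m_k^q+\tfrac12W(T)h(T)\cdot h(T)-p(T)\cdot h(T).$$

The last two terms are $O(e^{-\delta T})$. Set

$$d_k:=\min\Big\{\varepsilon r_\lambda(k),\int_k^{k+1}|\xi|\,dt\Big\}.$$

By (5),

$$\liminf_{T\to+\infty}\Delta_T(x)\ge c\sum_{k\ge0}e^{-\delta k}d_k^2-C\sum_{k\ge0}e^{-\delta k}m_k^q.\tag{11}$$

*Step 3: recovery of $h$ from infinity.* Gronwall's inequality gives $|g_k|\le C\int_k^{k+1}|\xi|$. The definition of $g_k$ gives $|g_k|\le C\varepsilon r_\lambda(k)$. Hence $|g_k|\le Cd_k$. For $t\in[k,k+1]$ and an integer $i>k$, iteration yields

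$$h(t)=g_k(t)+\sum_{j=k+1}^{i-1}\Phi(t)\Phi(j)^{-1}g_j(j)+\Phi(t)\Phi(i)^{-1}h(i).$$

By (G$_\lambda$), $\|\Phi(t)\Phi(j)^{-1}\|\le Ce^{-\lambda(j-k)}$ for $j\ge k+1$; when $k=0$, one factors through $\Phi(1)$. Also $e^{-\lambda i}r_\lambda(i)\to0$. This is clear if $\lambda>\delta/q$, and it follows from (8) otherwise. Letting $i\to+\infty$, we obtain

$$m_k\le C\sum_{j\ge k}e^{-\lambda(j-k)}d_j .$$

Proposition A2 now gives $\sum e^{-\delta k}m_k^q\le C\varepsilon^\alpha\sum e^{-\delta k}d_k^2$. So the right-hand side of (11) is at least $(c\varepsilon^{-\alpha}-C)\sum e^{-\delta k}m_k^q$. For small $\varepsilon$, this implies (9). □

We turn to the converse. A particular Lagrangian may admit a larger radius because of its terms of higher order. To determine what the second-order data guarantee, we consider

$$L^M(t,x,v):=L(t,x,v)+Me^{-\delta t}|x-\hat x(t)|^q,\qquad M\ge0 .$$

These Lagrangians satisfy (H). They have the same excess function as $L$, and the same derivatives in $(x,v)$ of order at most two along $\hat x$.

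For $\phi\in\mathcal J$ and $T\ge1$, let $\phi^T$ be equal to $\phi$ on $[0,T]$ and to $(T+1-t)_+\phi(T)$ afterwards. Let

$$I_\phi(T):=\int_0^Te^{-\delta t}|\phi(t)|^q\,dt .$$

Under (D), the following hold with $C$ independent of $\phi$ and $T$. Here $t^*$ is the point of $[1,T]$ nearest to $t$.

$$|\phi^T(t)|+|\dot\phi^T(t)|\le C|\phi(t^*)|\qquad(0\le t\le T+1),\tag{12}$$

$$e^{-\delta s}|\phi(s)|^q\le CI_\phi(T)\qquad(0\le s\le T).\tag{13}$$

Indeed, $|\phi(1)|$, $\|\phi\|_{L^q(0,1)}$ and $\|\phi\|_{C^1[0,2]}$ are equivalent norms on the finite-dimensional space $\mathcal J$. On $[1,+\infty)$ we have $|\dot\phi|\le C|\phi|$ by Lemma 3. In particular, $|\phi|\ge c|\phi(s)|$ on $[s-1,s]$ when $s\ge2$.

**Lemma 4.** *Under (H), (A) and (D), there are $M_0$ and $C$ with the following property. Let $M\ge M_0$, and let $\hat x$ be (V)-optimal for $L^M$ in a weak tube of radius $r\le\rho_0$. If $\phi\in\mathcal J$, $T\ge1$, and $\hat x+\phi^T$ belongs to this tube, then*

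$$I_\phi(T)\le Ce^{-\delta T}|\phi(T)|^2.\tag{14}$$

*Proof.* By (4) and Lemma 3, $Q_{T+1}(\phi^T)\le Ce^{-\delta T}|\phi(T)|^2$. By (H),

$$F(t,h,v)\le\tfrac12\omega_t(h,v)+Ce^{-\delta t}(|h|+|v|)^q\qquad(|h|+|v|<\rho_0).$$

By (12) and (13), the integral of the last term along $\phi^T$ is at most $C_1I_\phi(T)$. Hence the loss of $\hat x+\phi^T$ on $[0,T+1]$, computed for $L^M$, is at most

$$Ce^{-\delta T}|\phi(T)|^2-(M-C_1)I_\phi(T).$$

This loss is nonnegative, so we may take $M_0=C_1+1$. □

**Theorem 5.** *Assume (H) and (A).*

*1. The following are equivalent.*

- *(i) (G$_\lambda$) holds for some $\lambda>\delta/(2+\alpha)$.*
- *(ii) For every $M\ge0$, $\hat x$ is strictly (III)-optimal for $L^M$ in some weak tube of constant radius.*
- *(iii) For every $M\ge0$, $\hat x$ is (V)-optimal for $L^M$ in some weak tube of constant radius.*

*Under (Bᵘ), "weak" may be replaced by "strong".*

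*2. Suppose that (G$_\lambda$) holds with $\lambda\le\delta/(2+\alpha)$, and that some nonzero $\phi\in\mathcal J$ is $O(e^{\lambda t})$. Let $M\ge M_0$. If $\hat x$ is (V)-optimal for $L^M$ in the weak tube of radius $r$, then*

$$\liminf_{t\to+\infty}\ r(t)/r_\lambda(t)<+\infty .$$

*Proof.* 1. Theorem 4, applied to $L^M$, shows that (i) implies (ii) and, under (Bᵘ), its strong form. Also (ii) implies (iii).

Assume (iii). Condition (D) holds by Theorem 3. Let $0\ne\phi\in\mathcal J$, $T\ge1$ and $m:=\max_{[0,T]}|\phi|$. By (12), Lemma 4 with $M=M_0$ applies to $(c/m)\phi$, where $c$ is independent of $\phi$ and $T$. It gives

$$I_\phi(T)\le Cm^\alpha e^{-\delta T}|\phi(T)|^2 .$$

By (13), $e^{-\delta T}m^q\le CI_\phi(T)$. Therefore $m\le C|\phi(T)|$, and

$$I_\phi(T)\le C_2e^{-\delta T}|\phi(T)|^q=C_2I_\phi'(T)\qquad(T\ge1).\tag{15}$$

We conclude as in Datko's theorem [10]. For $1\le s\le t$, (15) gives $I_\phi(s)\le e^{-(t-s)/C_2}I_\phi(t)$. Using (13) and (15) once more,

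$$e^{-\delta s}|\phi(s)|^q\le Ce^{-(t-s)/C_2}\,e^{-\delta t}|\phi(t)|^q .$$

This is (G$_\lambda$) with $\lambda=(\delta+1/C_2)/q$.

2. Suppose that $r/r_\lambda\to+\infty$. Since $r_\lambda\to0$, we may replace $r$ by $\min\{r,\rho_0\}$. Fix $K>0$ and put $s:=Ka(T)$. By (12) and (8), on $[0,T+1]$,

$$s\big(|\phi^T(t)|+|\dot\phi^T(t)|\big)\le CKa(T)e^{\lambda t}\le C'Kr_\lambda(t).$$

The last expression is less than $r(t)$ for $t\ge t_0$, where $t_0$ is independent of $T$. The middle one is less than $r(t)$ on $[0,t_0]$ when $T$ is large. So Lemma 4 applies to $s\phi$ for large $T$, and it gives $s^\alpha I_\phi(T)\le Ce^{-\alpha\beta T}$.

By (G$_\lambda$), $|\phi(t)|\ge ce^{\lambda t}$ for $t\ge1$. Hence $I_\phi(T)\ge cw(T)$. With (8) we obtain $K^\alpha\le C$, where $C$ is independent of $K$. This is absurd, since $K$ is arbitrary. □

**Remark 2.** Suppose that the second variation is coercive, in the sense that $Q_T(h)\ge c\int_0^Te^{-\delta t}|h|^2dt$ for all $T$ and all $h$ with $h(0)=h(T)=0$. Then (D) holds, and testing with $\phi^T$ gives (15) with $2$ in place of $q$. The same argument then yields (G$_\lambda$) for some $\lambda>\delta/2$. Coercivity is therefore more than a constant radius requires, as the next example confirms.

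**Example 2.** Let $n=1$, $\delta>0$ and $\lambda\in\mathbb R$. Choose a smooth function $\phi$, positive on $(0,+\infty)$, equal to $e^{\delta t}-1$ near $0$ and to $e^{\lambda t}$ for $t\ge1$. The function $P_0:=(\ddot\phi-\delta\dot\phi)/\phi$ vanishes near $0$ and is constant for $t\ge1$. Take $\hat x=0$ and

$$L=e^{-\delta t}\big(-\dot x^2-P_0(t)x^2+x^3\big).$$

Then $\mathcal J=\mathbb R\phi$. Conditions (A), (Bᵘ), (G$_\lambda$) hold, and (H) holds with $\alpha=1$. In particular, the hypotheses of the second part of Theorem 5 can be met for every $\lambda\le\delta/3$.

For positive multiples of $\phi$, the loss of $\phi^T$ is at most $\frac12Q_{T+1}(\phi^T)-I_\phi(T)$. So the argument based on (14) applies to $L$ itself. Hence $\hat x$ is optimal in a tube of constant radius if and only if $\lambda>\delta/3$. The sharp order of the radius is $1/t$ when $\lambda=\delta/3$, and $e^{-(\delta-3\lambda)t}$ when $\lambda<\delta/3$. The threshold $\delta/3$ thus cannot be lowered, even for $C^\infty$ Lagrangians.

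Now let $\lambda\le\delta/2$. On $(0,+\infty)$ the Jacobi fields are

$$\phi(t)\Big(c_1+c_2\int_1^te^{\delta s}\phi(s)^{-2}ds\Big),$$

and the integral takes every real value. So every Jacobi field vanishes somewhere in $\mathbb R_+$. Consequently (D′) fails, the Riccati equation has no solution on $\mathbb R_+$, and $\hat x$ lies in no extremal field. Adding $\dot x$ to $L$ makes (E) fail as well, while Theorem 3 still applies.

## 8. APPENDIX: TWO AUXILIARY RESULTS

The first result is classical [9]. We include its short proof.

**Proposition A1.** *Under (S), (C) and (D), for every $T>0$ there is a continuous matrix function $\tilde A$ on $[0,T]$ such that*

$$Q_T(h)=\int_0^TR(\dot h-\tilde Ah)\cdot(\dot h-\tilde Ah)\,dt\qquad\text{whenever }h(0)=h(T)=0 .$$

*Proof.* By (4), $Q_{T+1}(h)>0$ when $h\not\equiv0$ and $h(0)=h(T+1)=0$. Let $(Y,Z)$ solve (2) with $Y(T+1)=0$, $Z(T+1)=I$.

Suppose that $Y(s)z=0$ for some $s\le T$ and $z\ne0$. The function equal to $0$ on $[0,s]$ and to $Yz$ on $[s,T+1]$ is nonzero, and $Q_{T+1}$ vanishes on it. This is impossible. So $Y$ is invertible on $[0,T]$, and (3) gives the result with $\tilde A=\dot YY^{-1}$. □

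**Proposition A2.** *Let $\delta>0$, $0<\alpha\le1$, $q=2+\alpha$ and $\lambda\in\mathbb R$. There is $C$ such that, whenever $0\le d_j\le\varepsilon r_\lambda(j)$ for all $j\ge0$,*

$$\sum_{k\ge0}e^{-\delta k}\Big(\sum_{j\ge k}e^{-\lambda(j-k)}d_j\Big)^q\le C\varepsilon^\alpha\sum_{j\ge0}e^{-\delta j}d_j^2 .$$

*Proof.* By homogeneity we may take $\varepsilon=1$. Let $S$ be the left-hand side. Let $E:=\sum e^{-\delta j}d_j^2$, which we may suppose positive.

If $\lambda>\delta/q$, we write

$$S=\sum_k\Big(\sum_{j\ge k}e^{-(\lambda-\delta/q)(j-k)}\,e^{-\delta j/q}d_j\Big)^q .$$

Young's convolution inequality and $d_j\le1$ give $S\le C\sum e^{-\delta j}d_j^q\le CE$.

If $\lambda\le\delta/q$, we set $z_j:=e^{-\lambda j}d_j$. With the notation (8),

$$z_j\le a(j),\qquad z_j\le b_j:=E^{1/2}e^{\alpha\beta j/2}.$$

Let $i$ be the least index with $a(i)\le b_i$. Then

$$a(i)^q\le a(i)^\alpha b_i^2=E/w(i).$$

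For $j\ge i$ we have $z_j\le a(i)e^{-\beta(j-i)}$. For $j<i$ we have $z_j\le b_{i-1}e^{-\alpha\beta(i-1-j)/2}$, and $b_{i-1}<a(i-1)\le Ca(i)$. Hence $\sum_{j\ge k}z_j\le Ca(i)e^{-\beta(k-i)_+}$, and

$$S\le Ca(i)^q\sum_{k\ge0}e^{-(\delta-q\lambda)k}e^{-q\beta(k-i)_+}\le Ca(i)^qw(i)\le CE .\qquad\square$$
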